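# What Does Online Training Through Time Differentiate? Gain, Class Bias and Farey Fractions in a Spiking Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Training Through Time (OTTT) runs hard spikes forward, uses a surrogate derivative of width δ, and ignores the reset when differentiating. A recent analysis bounds its distance from a smooth reference gradient by a hard–soft term and a temporal-decoupling term. We ask what these two biases add up to, and answer for a layer of leaky integrate-and-fire neurons with static input. Over T steps, the antiderivative of the OTTT sensitivity, divided by a gain of order min{T, log(1/δ)}, converges uniformly to the true firing-rate curve, a devil's staircase. The biases therefore grow, but to leading order they only rescale the step and reweight the loss. For narrow surrogates, silent steps receive 6/π² times the weight of firing steps. Under squared loss this moves the decision threshold from 1/2 to about 0.622, and OTTT can ascend the hard risk. A time-constant error signal removes the reweighting and yields a finite-step stationarity guarantee without trajectory-stability assumptions. We also compute both biases exactly as δ → 0. In that limit, a mean-square convergence rate for soft OTTT is equivalent to the Riemann hypothesis.

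## 1 Introduction

OTTT trains spiking neural networks with memory independent of the horizon (Xiao et al., 2022). The paper *How Reliable Is Online Training Through Time?* (Anonymous, 2026) studies its accumulated variant, OTTTA. It passes from OTTTA to soft OTTT and then to backpropagation through time (BPTT) on a smoothed network, and charges the squared size of each difference to an error floor.

The size of a bias does not show whether it is harmful. An update equal to ten times the true gradient has a large bias and a perfect direction. We therefore ask: **which function is OTTT differentiating, and how is it related to the hard-spike risk?**

We treat static inputs, as received by the first layer in that paper's CIFAR experiments. Here the long-run firing rate is a singular function of the input current, with derivative zero almost everywhere. OTTT uses a bounded surrogate and omits the reset, which is what creates the staircase. Nevertheless, it recovers this singular derivative.

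The contributions are:

- We identify the function that OTTT differentiates, with an error bound uniform in horizon and surrogate width (Theorem 1).
- We show that OTTTA follows a cost-sensitive hard risk, and that a change of error signal makes it follow the intended one (Theorem 2).
- We compute both biases in the zero-width limit and relate the directional error of soft OTTT to the zeros of ζ (Theorems 3 and 4).

## 2 Related Work

**Guarantees for approximate gradients.** Xiao et al. (2022) give conditions for descent on an objective defined through spike representations. Yu et al. (2024) compare a rate-based rule with surrogate BPTT under temporal decorrelation conditions. Anonymous (2026), the closest work, covers deep networks but assumes trajectory stability and a Polyak–Łojasiewicz condition, and leaves both biases in the bound. Gygax & Zenke (2025) show that surrogate gradients are generally not gradients of any loss. Yin et al. (2019) prove positive correlation with the population gradient for binary networks without temporal dynamics. We obtain asymptotic proportionality to a true hard-risk gradient, with leak, reset and repeated spiking present.

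**Contracted rotations.** A constantly driven neuron is the model of Nagumo & Sato (1972). Its staircase and orbits were described by Ding and Hemmer, Bugeaud, Conze, and Coutinho; see Laurent & Nogueira (2018) and Janson & Öberg (2019). Lemma 1 restates that theory in a convenient form and is not claimed as new.

**Borrowed tools.** We use the distribution of modular inverses (Shparlinski, 2012) and the standard biased-descent argument (Ajalloeian & Stich, 2020). The link between Farey fractions and the Riemann hypothesis is due to Franel (1924) and Landau. Using loss differences for binary units is familiar from local expectation gradients (Titsias & Lázaro-Gredilla, 2015).

## 3 Preliminaries

### 3.1 The Spiking Layer and the Discrete Objective

Normalize the threshold to 1 and fix a leak $\lambda\in(0,1)$. A neuron with constant current $I$ starts from $u_0=s_0=0$ and evolves by
$$u_t=\lambda(u_{t-1}-s_{t-1})+I,\qquad r_t=u_t-1,\qquad s_t=\mathbf 1\{r_t>0\}.$$
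The margin $r_t(I)$ is piecewise affine, with finitely many pieces of slope $c_t=(1-\lambda^t)/(1-\lambda)$. Write $N_t=s_1+\dots+s_t$ and $\rho_T=N_T/T$.

A layer has $n$ neurons with weights $W=(w_i)$ and currents $I_i$. For $\ell(s,y)=\sum_i\ell_i(s_i,y)$, its hard risk is
$$F_T(W)=\mathbb E\,\frac1T\sum_{t\le T}\sum_i\ell_i(s_t(I_i),y).$$

### 3.2 OTTT and the Smoothed Reference

Let $g$ be a probability density, $g_\delta(r)=g(r/\delta)/\delta$, and $h_\delta$ the distribution function of $g_\delta$. For static input $x$ the presynaptic trace is $c_tx$, so the OTTTA direction is
$$\widehat g_i=\frac1T\sum_{t\le T}\ell_i'(s_t(I_i),y)\,g_\delta(r_t(I_i))\,c_t\,x.\tag{1}$$
Denote its mean by $G^A$.

Replacing the step function by $h_\delta$ gives the soft trajectory $(s^\delta_t,r^\delta_t)$ and risk $F_{T,\delta}$. Let $G^S$ be the mean of (1) on that trajectory. The biases of Anonymous (2026) are
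$$b_{\rm hs}=G^A-G^S,\qquad b_{\rm td}=G^S-\nabla F_{T,\delta}.$$

### 3.3 The Firing-Rate Curve

Let $H$ be geometric, with $\mathbb P(H=k)=(1-\lambda)\lambda^{k-1}$ for $k\ge1$. Define
$$J(\theta)=(1-\lambda)\,\mathbb E\lceil H\theta\rceil,\qquad \rho(I)=\mathrm{Leb}\{\theta\in(0,1]:J(\theta)<I\}.$$
The function $J$ is strictly increasing and left-continuous, with $J(0+)=1-\lambda$ and $J(1)=1$. Hence $\rho$ is continuous. Lemma 1 gives $N_t=\lfloor t\rho\rfloor$ almost everywhere, so $\rho$ is the long-run firing rate. Put $F_\infty=\lim_TF_T$.

Fractions $p/q$ are always reduced. We write $\mathfrak F_T$ for those in $(0,1]$ with $q\le T$, $\varphi$ for Euler's function, and $M(z)=\sum_{k\le z}\mu(k)$ for the Mertens function.

## 4 Assumptions and Sensitivity Measures

### 4.1 Assumptions

**Assumption 1 (Surrogate).** The density $g$ is even and bounded, and $\Psi(a):=\int_{|r|\ge a}g\le C/a$.

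This covers the normalized logistic, Gaussian, triangular, rectangular, arctangent and SuperSpike surrogates.

**Assumption 2 (Currents).** We have $\|x\|\le1$ and $I_i=w_i^\top x+\sigma Z_i$, with $\sigma>0$ fixed. The $Z_i$ are standard Gaussians, independent of each other and of $(x,y)$, drawn once per sequence.

These frozen offsets make the hard risk differentiable for any law of $(x,y)$. The algorithm does not use their values. Let $\psi$ be the $\mathcal N(0,\sigma^2)$ density.

**Assumption 3 (Loss).** Each $\ell_i(\cdot,y)$ is $C^1$ on $[0,1]$, and $\ell_i,\ell_i'$ are uniformly bounded.

### 4.2 Two Antiderivatives and Two Gains

Integrate the OTTT sensitivity separately over firing and silent steps:
$$\Theta^\pm(I)=\frac1T\sum_{t\le T}\int_{-\infty}^I\mathbf 1\{\pm r_t(z)>0\}\,g_\delta(r_t(z))\,c_t\,dz.$$
Almost everywhere, (1) is the gradient of $\ell_i'(1,y)\Theta^+(I_i)+\ell_i'(0,y)\Theta^-(I_i)$.

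Define $Q$ by $\delta=\lambda^Q$, and put $m=\min\{T,Q\}$. The gains are
$$\gamma_+=\frac1{2T}\sum_{q\le Q}\varphi(q)\Big\lfloor\frac Tq\Big\rfloor,\qquad \gamma_-=\frac3{\pi^2}\Big(m-\frac{m^2}{2T}\Big).$$
Set $\gamma=\gamma_++\gamma_-$ and $\beta=\gamma_+/\gamma$. For $m\ge2$, both gains are of order $m$.

## 5 Main Results

**Theorem 1 (OTTT differentiates the staircase).** *Under Assumption 1, for every $\varepsilon>0$ there is $C=C(\lambda,g,\varepsilon)$ such that, for all $T,\delta$ with $m\ge2$,*
$$\sup_{I\in\mathbb R}\big|\Theta^\pm(I)/\gamma_\pm-\rho(I)\big|\le Cm^{-1/2+\varepsilon}.$$

No relation between $T$ and $\delta$ is required, and the gains do not depend on the shape of $g$.

**Theorem 2 (Hard-risk alignment and convergence).** *Suppose Assumptions 1–3 hold and $m\ge2$. Consider either of the following directions $\widehat g$ and objectives $\mathcal R$.*

*(a) The OTTTA direction (1), with*
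$$\mathcal R(W)=\mathbb E\sum_i\rho_T(I_i)\big[\beta\,\ell_i'(1,y)+(1-\beta)\,\ell_i'(0,y)\big].$$

*(b) For a loss $L(\cdot,y)$ uniformly bounded in $C^2([0,1]^n)$, applied to the vector $\rho_T(I)$ of spike rates,*
$$\widehat g_i=\partial_iL(\rho_T(I),y)\,\frac1T\sum_{t\le T}g_\delta(r_t(I_i))\,c_t\,x,\qquad \mathcal R(W)=\mathbb E\,L(\rho_T(I),y).$$

*Then*
$$\sup_W\|\gamma^{-1}\mathbb E\widehat g-\nabla\mathcal R(W)\|\le Cm^{-1/2+\varepsilon}.\tag{2}$$
*With fresh samples and $W_{k+1}=W_k-\eta\widehat g/\gamma$,*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla\mathcal R(W_k)\|^2\le C\Big(\frac1{\eta K}+\frac\eta\delta+m^{-1+2\varepsilon}\Big).\tag{3}$$
*Here $C$ depends only on $\lambda,g,\varepsilon,n,\sigma$ and the bounds on the loss.*

Part (b) covers a hidden spiking layer followed by any fixed smooth readout of its rates. It needs two accumulators per neuron. It also corrects OTTTA: the choice
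$$L(z,y)=\sum_i[\ell_i(0,y)+z_i\Delta_i(y)],\qquad \Delta_i(y)=\ell_i(1,y)-\ell_i(0,y),$$
gives $\mathcal R=F_T$ and simply replaces $\ell_i'(s_t,y)$ by $\Delta_i(y)$ in (1).

For a function $e(y)$, put $\Gamma_i[e](\theta)=\mathbb E[e(y)\,x\,\psi(J(\theta)-w_i^\top x)]$.

**Theorem 3 (The two biases at zero width).** *Let $g$ be logistic, and suppose Assumptions 2–3 hold. For fixed $T$ and $W$, as $\delta\to0$,*
$$\nabla_{w_i}F_{T,\delta}\to\nabla_{w_i}F_T=\frac1T\sum_{j=1}^T\Gamma_i[\Delta_i](j/T),\tag{4}$$
$$G^S_i\to\frac1T\sum_{\theta\in\mathfrak F_T}\Gamma_i[\Delta_i](\theta)=\sum_{k=1}^T\frac kT\,M(T/k)\,\nabla_{w_i}F_k,\tag{5}$$
$$G^A_i\to\frac1{2T}\sum_{p/q\in\mathfrak F_T}\Big(\Big\lfloor\frac Tq\Big\rfloor\Gamma_i[\ell_i'(1,\cdot)]+\Gamma_i[\ell_i'(0,\cdot)]\Big)(p/q).\tag{6}$$

Temporal decoupling thus replaces a uniform grid by the Farey fractions. The hard forward pass then counts the firing side of each fraction $\lfloor T/q\rfloor$ times.

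**Theorem 4 (Directional error of soft OTTT).** *In the setting of Theorem 3, fix $\lambda,\sigma$ and let*
$$\mathcal E_T=\frac{T}{|\mathfrak F_T|}\lim_{\delta\to0}G^S-\nabla F_\infty.$$
*The Riemann hypothesis holds if and only if $\sum_TT^{2-\varepsilon}\|\mathcal E_T\|^2<\infty$ for every $\varepsilon>0$ and all weights, data and losses. For the "if" direction, the case $n=1$, $x\equiv1$, $\ell(s,y)=s$ suffices.*

This is the rate $T^{-3/2+o(1)}$ in mean square.

## 6 Analysis: Counting Near-Threshold Steps

This section proves Theorems 1 and 2. Theorems 3 and 4 are proved in Appendix A.

### 6.1 Plateau Decomposition

Let $\omega_q=\mathbb P(q\mid H)\asymp\lambda^q$. At $p/q\in(0,1)$, the function $J$ jumps by $(1-\lambda)\omega_q$. The *plateaus*
$$P_{p/q}=J(p/q)+\big(0,(1-\lambda)\omega_q\big)$$
are disjoint, and $\rho=p/q$ on $P_{p/q}$. Since $\sum_{q\mid H}\varphi(q)=H$, their total length is $(1-\lambda)(\mathbb EH-1)=\lambda$. They therefore fill $[1-\lambda,1]$ up to a null set.

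Below this interval the neuron never fires, and $r_t=c_tI-1$. Above it the neuron always fires, and $r_t=c_t(I-1)$.

**Lemma 1.** *Let $I=J(p/q)+z\in P_{p/q}$, $j=tp\bmod q$ and $R=Hp\bmod q$. Then $N_t=\lfloor tp/q\rfloor$, and for $t\ge1$,*
$$v_t:=u_t-s_t=\mathbb P(0<R\le j)+c_tz\in(0,1).$$
*Consequently,*
$$r_t=\begin{cases}\mathbb P(0<R\le j)+c_tz,&j<p\quad(\text{firing}),\\-\mathbb P(R>j)-(\omega_q-c_tz),&j\ge p\quad(\text{silent}).\end{cases}\tag{7}$$

*Proof.* Put $\theta=p/q$, and let $\tilde v_t$ be the claimed value, so $\tilde v_0=0$. For $t\ge1$ it lies in $(0,1)$, because $0<c_tz<\omega_q=\mathbb P(R=0)$. The identity
$$\mathbf 1\{0<\{a\}\le\{b\}\}=\lceil a\rceil-\lfloor b\rfloor+\lfloor b-a\rfloor$$
gives
$$\tilde v_t=\frac{J(\theta)}{1-\lambda}-\lfloor t\theta\rfloor+A_t+c_tz,\qquad A_t=\mathbb E\lfloor(t-H)\theta\rfloor.$$
By memorylessness, $A_t=(1-\lambda)\lfloor(t-1)\theta\rfloor+\lambda A_{t-1}$. Hence
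$$\lambda\tilde v_{t-1}+I=\tilde v_t+\lfloor t\theta\rfloor-\lfloor(t-1)\theta\rfloor.$$
Induction gives $v_t=\tilde v_t$ and $s_t=\lfloor t\theta\rfloor-\lfloor(t-1)\theta\rfloor=\mathbf 1\{j<p\}$. ∎

### 6.2 Controlling the Surrogate Mass

Let $\nu(p/q,t)=\int_{P_{p/q}}g_\delta(r_t)c_t\,dI$. With $j=tp\bmod q$, define its idealization
$$\nu^\circ(p/q,t)=\tfrac12\mathbf 1\{j=0,\ q\le Q\}+\tfrac12\mathbf 1\{j=q-1,\ q\le Q<q+t\}.$$

**Proposition 1.** *For $m\ge2$, $\ \sum_{0<p/q<1}\sum_{t\le T}|\nu-\nu^\circ|\le CT$.*

*Proof.* By Assumption 1, whenever $a\asymp\lambda^k$,
$$\Psi(a/\delta)=\mathbf 1\{k>Q\}+O(\lambda^{|k-Q|}).\tag{8}$$
On a plateau, $c_tz$ ranges over $(0,\omega_q(1-\lambda^t))$.

*Case $j=0$.* By (7), $\nu=\frac12[1-\Psi(\omega_q(1-\lambda^t)/\delta)]$. The error is $O(\lambda^{|q-Q|})$ by (8). Each $q$ has at most $T$ such pairs $(p,t)$, so the errors sum to $O(T)$.

*Case $j=q-1$.* Here $\nu=\frac12[\Psi(\lambda^t\omega_q/\delta)-\Psi(\omega_q/\delta)]$. The error is $O(\lambda^{|q+t-Q|}+\lambda^{|q-Q|})$. Each $(q,t)$ admits at most one such $p$, so the sum is again $O(T)$.

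*Case $0<j<q-1$.* Put $S=\{1,\dots,j\}$ if $j<p$, and $S=\{j+1,\dots,q-1\}$ otherwise. Let $k$ be the least positive integer with $kp\bmod q\in S$. By (7), $|r_t|\ge\mathbb P(H=k)$. We claim that
$$q-k\ge|S|\qquad\text{and}\qquad q-k\ge(q-t)/2.\tag{9}$$
The first inequality holds because the residues in $S$ are attained by distinct multipliers in $[k,q-1]$.

The second is immediate if $k\le t$. If $k>t$, then $j\notin S$, so $S=\{j+1,\dots,q-1\}$. Thus $(k-t)p\bmod q\in[1,q-1-j]$, which implies $(q-k+t)p\bmod q\in S$. Minimality gives $k\le q-k+t$, proving (9).

The range of $r_t$ has length $O(\lambda^q)$ and lies at distance at least $(1-\lambda)\lambda^{k-1}$ from zero. Hence $\nu\le C\lambda^a$ with $a=\max\{q-Q,\,Q-k\}$. Since $a\ge|q-Q|$ and $2a\ge q-k$, (9) yields
$$7a\ge|q-Q|+|S|+(q-T)_+.$$
Among $q$ consecutive times, each value of $|S|$ occurs at most twice. The total mass in this case is therefore at most
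$$C\sum_q\varphi(q)\lceil T/q\rceil\,\lambda^{(|q-Q|+(q-T)_+)/7}\le CT,$$
where we used $\varphi(q)\lceil T/q\rceil\le2T+(q-T)_+$. ∎

### 6.3 Proof of Theorem 1

We use the classical estimates
$$\#\{p\le\alpha q:\gcd(p,q)=1\}=\alpha\varphi(q)+O(q^\varepsilon),\qquad \sum_{q\le z}\varphi(q)=\frac{3z^2}{\pi^2}+O(z\log z).\tag{10}$$
We also use Theorem 13 of Shparlinski (2012). If $p$ and $t$ range over intervals of $X<q$ and $Y<q$ consecutive positive integers, then
$$\#\{(p,t):pt\equiv-1\ (\mathrm{mod}\ q)\}=\varphi(q)XY/q^2+O(q^{1/2+\varepsilon}).\tag{11}$$

Fix $I$ and put $\alpha=\rho(I)$. Each outer half-line, and any single plateau, contributes at most 1 to $\Theta^\pm$, since every $r_t$ is affine there. Proposition 1 gives
$$\Theta^\pm(I)=\frac{n_\pm}{2T}+O(1).$$
Here $n_+$ and $n_-$ count the pairs $(p/q,t)$ with $p/q\le\alpha$ and $t\le T$ that satisfy the first and second condition in $\nu^\circ$, respectively.

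**Firing steps.** Each fraction with $q\le Q$ contributes $\lfloor T/q\rfloor$ pairs. By (10), $n_+=2T\gamma_+\alpha+O(Tm^\varepsilon)$.

**Silent steps, $T\ge Q$.** For each $2\le q\le Q$, split $(Q-q,T]$ into $O(T/q)$ intervals of fewer than $q$ integers and apply (11). With (10) and partial summation,
$$n_-=\sum_{q\le Q}\Big[\alpha\frac{\varphi(q)}q(T-Q+q)+O(Tq^{-1/2+\varepsilon})\Big]=\frac{6\alpha}{\pi^2}\Big(TQ-\frac{Q^2}2\Big)+O(TQ^{1/2+\varepsilon}).$$

**Silent steps, $T<Q$.** Write $tp+1=aq$, so that $a/t\in\mathfrak F_T$ is reduced. Conversely, each reduced $a/t\in\mathfrak F_T$ determines exactly one $q\in(Q-t,Q]$ with $aq\equiv1\pmod t$. This gives an admissible $p/q$ unless $a=q=1$. Moreover, $p/q\le\alpha$ is equivalent to $a\le\alpha t+1/q$. Thus
$$n_-=\sum_{t\le T}\big[\alpha\varphi(t)+O(t^\varepsilon)\big]=\frac{3\alpha T^2}{\pi^2}+O(T^{1+\varepsilon}).$$

In every case $\Theta^\pm(I)=\gamma_\pm\alpha+O(m^{1/2+\varepsilon})$. Divide by $\gamma_\pm\asymp m$. ∎

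### 6.4 From Uniform Approximation to the Hard-Risk Guarantee

*Proof of Theorem 2.* Put $\vartheta=m^{-1/2+\varepsilon}$. Since $|\rho_T-\rho|\le1/T$ almost everywhere, Theorem 1 also holds almost everywhere with $\rho_T$ in place of $\rho$. Condition on $x$, $y$ and the other neurons' currents, and write $\psi_i=\psi(\cdot-w_i^\top x)$.

In (a), integration by parts shows that the conditional mean of $\widehat g_i/\gamma$ is
$$-\frac x\gamma\int\psi_i'\,\big[\ell_i'(1,y)\Theta^++\ell_i'(0,y)\Theta^-\big].$$
Replacing $\Theta^\pm$ by $\gamma_\pm\rho_T$ costs $O(\vartheta)$ and gives the conditional gradient of $\mathcal R$.

In (b), let $f$ be $L$ as a function of its $i$th argument, extended linearly beyond $[0,1]$. The function $A=(\Theta^++\Theta^-)/\gamma$ is nondecreasing, bounded and absolutely continuous, with $A=\rho_T+O(\vartheta)$. The conditional mean of $\widehat g_i/\gamma$ is $x$ times
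$$\int\psi_if'(\rho_T)A'=\int\psi_if'(A)A'+O(\vartheta)=-\int\psi_i'f(A)+O(\vartheta)=-\int\psi_i'f(\rho_T)+O(\vartheta).$$
The last integral term, multiplied by $x$, is the conditional gradient. This proves (2).

As an average of Gaussian convolutions of bounded functions, $\mathcal R$ is bounded and has bounded Hessian, uniformly in $T$ and $\delta$. Also $0\le A'\le C/\delta$ and $\mathbb EA'(I_i)\le C$, so $\mathbb E\|\widehat g/\gamma\|^2\le C/\delta$ in both cases. Taylor's formula and (2) give
$$\mathbb E\mathcal R(W_{k+1})\le\mathbb E\mathcal R(W_k)-\frac\eta2\mathbb E\|\nabla\mathcal R(W_k)\|^2+C\eta\vartheta^2+C\eta^2/\delta.$$
Summing over $k$ proves (3). ∎

## 7 Consequences

### 7.1 Gain and Class Weight

As $m\to\infty$, estimate (10) gives:

| Regime | Gain $\gamma$, asymptotically | Limit of $\gamma_-/\gamma_+$ | Limit of $\beta$ |
|---|---|---|---|
| $T\le Q$ | $(\frac14+\frac3{2\pi^2})T$ | $6/\pi^2$ | $\pi^2/(\pi^2+6)\approx0.622$ |
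| $T/Q\to\infty$ | $6Q/\pi^2$ | $1$ | $1/2$ |

If $T/Q\to\tau\in[1,\infty)$, the ratio tends to $(\tau-\frac12)/\int_0^1z\lfloor\tau/z\rfloor dz$, which is strictly below 1.

The asymmetry comes from the reset. A neuron that barely fires at time $q$ returns almost to its initial state, so it barely fires again at $2q,3q,\dots$. A near miss does not return it to that state.

### 7.2 OTTTA Can Ascend the Hard Risk

For one neuron with $\ell=(s-y)^2/2$,
$$F_T=\text{const}+\mathbb E[(\tfrac12-y)\rho_T],\qquad\mathcal R=\mathbb E[(\beta-y)\rho_T].$$
The hard risk rewards firing where $\mathbb E[y\mid x]>1/2$. The objective that OTTTA follows rewards it where $\mathbb E[y\mid x]>\beta$.

Take $x\equiv1$ and $y\sim\mathrm{Bernoulli}(0.6)$. Let $V(w)=\int\psi(I-w)\,d\rho(I)>0$. As $T\to\infty$ with $T\le Q$, uniformly in $w$,
$$F_T'\to-0.1\,V,\qquad G^A/\gamma\to\Big(\frac{\pi^2}{\pi^2+6}-0.6\Big)V.$$
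The signs are opposite. On any bounded set of weights, the mean OTTTA step is eventually an ascent direction. Replacing $s_t-y$ by $\frac12-y$ restores descent, by Theorem 2(b).

### 7.3 The Threshold-Tail Functional

Anonymous (2026) measures near-threshold activity by $\mathcal T_\delta=\mathbb E\sum_{i,t}\Psi(|r_t(I_i)|/\delta)$. If $g$ has finite variance, then $\Psi(|\cdot|)$, once normalized, satisfies Assumption 1. Apply Theorem 1 to this density, integrate against $\psi$, and use $1\le c_t\le1/(1-\lambda)$. For bounded $W$ and large $m$ this gives
$$\mathcal T_\delta\asymp\delta\,T\min\{T,\log(1/\delta)\}.$$
At fixed $T$ the functional vanishes as $\delta\to0$, while $b_{\rm hs}$ tends to the difference of (6) and (5). In particular, an arbitrarily small threshold tail is compatible with the ascent in Section 7.2.

## 8 Discussion and Limitations

The results concern one spiking layer with static input and subtractive reset. For unmodified OTTTA the loss must be additive over neurons; coupled losses are covered through the rate readout of Theorem 2(b). The guarantee (3) concerns stationarity, not global optimality.

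Convergence in $\delta$ is logarithmic, and in Theorem 1 this is unavoidable. Indeed $\Theta^+(\infty)-\Theta^+(1)=1/2$ while $\rho$ is constant on $[1,\infty)$, so the error for $\Theta^+$ is at least $c/m$. We do not claim that the exponent $1/2$ is optimal. The default setting of Anonymous (2026), $\lambda=1/2$ and $\delta=1/4$, has $Q=2$, so the limiting constants should not be read as predictions for those experiments.

## 9 Conclusion

On static inputs, OTTT asymptotically differentiates the true firing-rate staircase. Its two biases combine into an explicit gain and an explicit reweighting of firing and silent steps. The learning rate absorbs the gain, and a time-constant error signal removes the reweighting.

## A Additional Theory and Proofs

### A.1 One-Sided Threshold Crossings

**Lemma 2.** *We have $r_t(I_0+)=0$ exactly when $I_0=J(j/t)$ for some $1\le j\le t$. We have $r_t(I_0-)=0$ exactly when, in addition, $\gcd(j,t)=1$.*

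*Proof.* By Lemma 1, $N_t$ has unit jumps precisely at the points $J(j/t)$. Summation by parts gives
$$Y_t:=v_t+N_t=c_tI+(1-\lambda)\sum_{k<t}\lambda^{t-1-k}N_k,$$
which is strictly increasing in $I$ off a finite set.

One-sided zeros can occur only in $(1-\lambda,1]$. Since $r_t$ has positive slope, a right zero requires $v_t(I_0+)=0$, and a left zero requires $v_t(I_0-)=1$. If $N_t$ does not jump at $I_0$, then $v_t$ is strictly increasing near $I_0$ with values in $(0,1)$ almost everywhere. Both are then impossible.

At $I_0=J(j/t)$, the formulas of Section 6.1 give $r_t(I_0+)=0$. If $\gcd(j,t)=1$, no earlier count jumps there, so the left limit is also zero. Otherwise an earlier count jumps, so $Y_t(I_0-)<Y_t(I_0+)=j$. Then $v_t(I_0-)=Y_t(I_0-)-(j-1)<1$. ∎

### A.2 Proof of Theorem 3

Condition on $(x,y)$ and write $\psi_i=\psi(\cdot-w_i^\top x)$. The bounds below are uniform in $(x,y)$, so limits pass through the expectation.

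**Hard trajectory.** Substitute $r=r_t(I)$ on each affine piece. Each right zero contributes mass $1/2$ with $s_t=1$, and each left zero contributes mass $1/2$ with $s_t=0$. All other mass vanishes. Lemma 2 gives (6).

**Soft trajectory.** Call a quantity *negligible* if it is $O(e^{-c/\sqrt\delta})$ for some $c>0$. We use
$$r_t^\delta-r_t=\sum_{k<t}\lambda^{t-k}(s_k-s_k^\delta),\qquad|h_\delta(r)-\mathbf 1\{r>0\}|\le e^{-|r|/\delta}.\tag{12}$$
By Lemma 2, $|r_t|\ge c\,\mathrm{dist}(I,J(\mathfrak F_T))$ almost everywhere. Where this distance is at least $\sqrt\delta$, induction in (12) makes $s_t-s_t^\delta$ and $g_\delta(r_t^\delta)$ negligible.

In particular, the soft loss converges boundedly and almost everywhere to the hard loss. Integrating against $-x\psi_i'$ and using the jumps of $N_T$ proves (4).

Now take $I_0=J(p/q)$ with $q\le T$. In the window $|I-I_0|<\sqrt\delta$, set $\xi=c_q(I-I_0)/\delta$. Steps $t<q$ have margins bounded away from zero and contribute negligibly. At step $q$, $r_q^\delta/\delta-\xi$ is negligible, so its contribution to $TG_i^S$ tends to
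$$x\,\psi_i(I_0)\int\ell_i'(h_1(\xi),y)\,g(\xi)\,d\xi=x\,\psi_i(I_0)\,\Delta_i(y).$$

It remains to show that $\int g(r_t^\delta/\delta)\,d\xi\to0$ over the window for every $t>q$. Fix a large constant $B$ and split the integral.

*Region $|\xi|\le B$.* The post-reset state at time $q$ tends to $1-h_1(\xi)$. Restart a hard neuron with current $I_0$ from this state. Its margins up to time $T$ are piecewise affine in the state, with finitely many pieces and nonzero slopes. They are therefore all nonzero except at finitely many $\xi$. For the other $\xi$, the soft margins converge to them and the integrand tends to zero. Bounded convergence applies.

*Region $\xi<-B$.* The spike error at time $q$ is $O(e^{-B})$. By Lemma 2, $r_t(I_0-)\ne0$ for $t>q$. Induction in (12) keeps each later soft margin within $O(e^{-B})+o(1)$ of that value. The integral is negligible.

*Region $\xi>B$.* We show inductively that spike errors are negligible at times not divisible by $q$, and lie in $[0,e^{1-B}]$ at multiples of $q$. If $q\nmid t$, then $r_t(I_0+)\ne0$ and the preceding argument applies. If $q\mid t$, every non-negligible term in (12) is nonnegative. Hence, for small $\delta$,
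$$r_t^\delta\ge c_t(I-I_0)-\delta\ge\delta(\xi-1).$$
This continues the induction and bounds the integrand by $e^{1-\xi}$. The integral is at most $e^{1-B}+o(1)$.

Letting $B\to\infty$ gives the first expression in (5). For the second, Möbius inversion gives, for any $f$,
$$\sum_{\theta\in\mathfrak F_T}f(\theta)=\sum_{k\le T}M(T/k)\sum_{j\le k}f(j/k).\tag{13}$$
Apply (4) at each horizon $k$. ∎

### A.3 Proof of Theorem 4

Let $f(I)$ be one coordinate of $\mathbb E[\Delta_i(y)\,x\,\psi(I-w_i^\top x)]$. The corresponding coordinate of $\nabla F_\infty$ is $\int f\,d\rho=\int_0^1f(J(\theta))\,d\theta$.

For $\alpha=p/q\in(0,1)$, put $d_\alpha=\int_{P_\alpha}f'=O(\lambda^q)$. The plateaus have full measure, so $f(J(\theta))=f(1-\lambda)+\sum_{\alpha<\theta}d_\alpha$. Therefore
$$\sum_{j\le k}f(J(j/k))-k\int_0^1f\circ J=\sum_\alpha d_\alpha\{k\alpha\}.$$

Put $\chi_\alpha(k)=\{k\alpha\}-\frac{q-1}{2q}$ and $z_k=\sum_\alpha d_\alpha\chi_\alpha(k)$. Each $\chi_\alpha$ has period $q$ and mean zero, so $(z_k)$ has bounded partial sums. By (13) and $\sum_{k\le T}M(T/k)=1$, the chosen coordinate of $|\mathfrak F_T|\,\mathcal E_T$ is a constant plus
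$$E(T):=\sum_{kl\le T}z_k\,\mu(l).$$
Since $|\mathfrak F_T|\asymp T^2$, the condition in the theorem is equivalent to
$$\int_1^\infty|E(u)|^2u^{-2-2\varepsilon}\,du<\infty\quad\text{for all }\varepsilon>0.\tag{14}$$
The series $Z(s)=\sum z_kk^{-s}$ is holomorphic for $\Re s>0$. For $\Re s>1$,
$$\int_1^\infty E(u)u^{-s-1}\,du=\frac{Z(s)}{s\,\zeta(s)}.\tag{15}$$

**The Riemann hypothesis implies (14).** Fix $0<\varepsilon<1/2$ and let $\Re s\ge\frac12+\varepsilon$. Splitting the series at $k=|s|$ and summing the tail by parts gives $Z(s)=O(|s|^{1/2-\varepsilon})$. Under the hypothesis, $1/\zeta(s)=O(|s|^{\varepsilon/2})$ there (Titchmarsh, 1986, §14.2). The right side of (15) is thus $O(|s|^{-(1+\varepsilon)/2})$ and belongs to the Hardy space $H^2$ of this half-plane. The Paley–Wiener theorem and uniqueness of the Mellin transform give (14).

**(14) implies the Riemann hypothesis.** By Cauchy–Schwarz, the left side of (15) is holomorphic for $\Re s>1/2$. Suppose $\zeta(s_0)=0$ with $\frac12<\Re s_0<1$. Then $Z(s_0)=0$.

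Let $Z_\alpha=\sum_k\chi_\alpha(k)k^{-s_0}$, which is $O(q)$ by partial summation. Define $\Xi=Z_\alpha$ on $P_\alpha$ and $\Xi=0$ elsewhere, so $\Xi$ is integrable. In the one-neuron case $f=\psi(\cdot-w)$, and hence
$$0=Z(s_0)=\int\psi'(I-w)\,\Xi(I)\,dI\quad\text{for all }w.$$
The Fourier transform of $\psi'$ vanishes only at the origin. Thus $\Xi=0$ almost everywhere, and every $Z_\alpha$ is zero.

However, as $q\to\infty$,
$$q^{s_0-1}Z_{1/q}=\frac1q\sum_k\chi_{1/q}(k)\Big(\frac kq\Big)^{-s_0}\longrightarrow\int_0^\infty\big(\{u\}-\tfrac12\big)u^{-s_0}\,du=\frac{\zeta(s_0-1)}{1-s_0}.$$
The terms with $k\le Uq$ form a convergent Riemann sum, and the remaining terms sum to $O(U^{-\Re s_0})$ uniformly in $q$. The last equality is the standard integral representation of $\zeta$ in $-1<\Re s<0$ (Titchmarsh, 1986, §2.1). Since $\zeta$ has no zeros in that strip, the limit is nonzero, a contradiction. ∎
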